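# Listing Front-door Adjustment Sets in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment and an outcome are confounded, Pearl's front-door (FD) criterion can still identify the causal effect, often through many different sets of variables. Jeong, Tian and Bareinboim showed that these sets can be listed with delay $O(n^4(n+m))$ in a causal diagram with $n$ nodes and $m$ edges. The best bound published since is $O(n(n+m))$. We remove the dependence of the delay on the size of the diagram. After $O(n+m)$ preprocessing, our deterministic algorithm produces each FD set $Z$ in worst-case time $O(|Z|+1)$, using $O(n+m)$ space. Its total time is therefore linear in the size of its input and output. We also find a minimum-cost FD set with one minimum cut. Finally, we show that no comparable listing algorithm exists for back-door sets or generalized FD sets, unless the $k$-Cycle hypothesis fails.

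## 1 Introduction

Many causal questions must be answered without an experiment. The investigator then has observational data and a causal diagram, and needs a formula for the effect of treatments $X$ on outcomes $Y$. The usual choice is to adjust for a set of covariates satisfying the back-door (BD) criterion. Unmeasured confounding can rule out every such set. In that case Pearl's front-door (FD) criterion [9] may still apply. If a set $Z$ satisfies it, then

$$P(y\mid do(x))=\sum_z P(z\mid x)\sum_{x'}P(y\mid x',z)\,P(x'). \tag{1}$$

A diagram can have exponentially many FD sets. They differ in what has to be measured and in the precision of the resulting estimate, so it is useful to be able to list them.

Jeong, Tian and Bareinboim [6] gave the first listing algorithm with polynomial delay. It follows the strategy used for BD sets [16]: decide the variables one at a time, and test after each decision whether a valid set remains. Wienöbst, van der Zander and Liśkiewicz [14] made this test run in linear time. They regarded even linear delay as apparently out of reach, since it was not known for BD sets either. Both papers leave open how to find an FD set of minimum size.

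More recently, Wu and Robeva [15] weakened Pearl's conditions, and Freni, Henckel and Weichwald [5] characterized all sets for which (1) is valid. Van der Zander, Mohammadi and Liśkiewicz [17] list the sets satisfying the generalized criterion of [15], again with delay $O(n(n+m))$. They also find a smallest such set, which need not satisfy Pearl's criterion.

This paper determines the complexity of the listing problem of [6].

| Algorithm | Time to the first set | Time for each further set $Z$ |
|---|---|---|
| Jeong et al. [6] | $O(n^4(n+m))$ | $O(n^4(n+m))$ |
| Wienöbst et al. [14] | $O(n(n+m))$ | $O(n(n+m))$ |
| This paper | $O(n+m)$ | $O(\lvert Z\rvert+1)$ |

Our contributions are the following.

1. We list all FD sets with $I\subseteq Z\subseteq R$, for given $I$ and $R$, with linear preprocessing, linear space and constant worst-case time per variable written (Theorem 2). This is the main result. It rests on a partition of the FD sets into intervals indexed by the closed sets of a directed graph (Theorem 1).
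2. We find an FD set of minimum size or cost with one minimum cut, answering the question of [6, 14]. We can also list the FD sets in order of cost (Theorem 3).
3. Under the $k$-Cycle hypothesis, we show that BD sets and generalized FD sets cannot be listed with linear preprocessing and delay $O((n+m)^{1-\varepsilon}(|Z|+1))$, for any $\varepsilon>0$ (Theorem 4).

All proofs are in the Appendix.

## 2 Preliminaries

**Notation.** From now on, capital letters denote sets and small letters denote nodes. A causal diagram has $n$ nodes, $m$ directed or bidirected edges, and no directed cycle. We replace each bidirected edge by a new latent parent of its two endpoints, which preserves all separation statements used below. The resulting DAG is $\mathcal G$. Its number of nodes plus edges is $s=O(n+m)$.

We write $\mathrm{Pa}$, $\mathrm{Ch}$, $\mathrm{An}$ and $\mathrm{De}$ for parents, children, ancestors and descendants. Every node is its own ancestor and descendant. The graphs $\mathcal G_{\underline Z}$ and $\mathcal G_{\overline Z}$ are obtained by deleting the edges out of $Z$ and into $Z$, respectively. A path is *open* given $Z$ if all its colliders are ancestors of $Z$ and none of its non-colliders is in $Z$. The set $Z$ *separates* two sets if no path between them is open given $Z$.

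**The listing problem.** The input is a diagram, disjoint nonempty sets $X$ and $Y$, and sets $I\subseteq R$. The set $R$ consists of nodes of the original diagram outside $X\cup Y$. We use Pearl's criterion as it is formalized in [6, 14].

**Definition 1 (FD criterion).** A set $Z$ satisfies the FD criterion relative to $(X,Y)$ if

1. every directed path from $X$ to $Y$ meets $Z$;
2. the empty set separates $X$ and $Z$ in $\mathcal G_{\underline X}$; and
3. $X$ separates $Z$ and $Y$ in $\mathcal G_{\underline Z}$.

We call $Z$ an *FD set* if, in addition, $I\subseteq Z\subseteq R$.

**Model of computation.** We use the standard word RAM with $\Theta(\log s)$-bit words, and graphs are given by adjacency lists. A set $Z$ is written as its elements followed by an end marker, which makes $|Z|+1$ *symbols*. A listing algorithm has *output-linear delay* if, after preprocessing, it produces each next set $Z$ in $O(|Z|+1)$ time and halts in constant time after the last one.

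## 3 Characterizing Front-door Adjustment Sets

In this section we describe all FD sets at once, so that the listing algorithm never has to test a candidate.

As in [6, 14], the second condition is handled node by node. It holds for $Z\subseteq R$ exactly when $Z\subseteq R'$, where $R'$ consists of the nodes of $R$ that share no ancestor with $X$ in $\mathcal G_{\underline X}$. Two graph searches compute $R'$. If $I\not\subseteq R'$ there is no FD set, so we assume $I\subseteq R'$.

Let $\mathcal H=\mathcal G-X$. Unless another graph is named, parents, ancestors and descendants are taken in $\mathcal H$. Put

$$Q=\mathrm{An}(Y),\qquad \partial A=\mathrm{Pa}(A)\setminus A.$$

For $Z\subseteq R'$, let $A_Z$ be the set of ancestors of $Y$ in $\mathcal H-Z$. The other two conditions can be read from $A_Z$. The reason is that paths through $X$ become irrelevant once the second condition holds, a fact also used in [14].

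**Lemma 1.** *A set $Z\subseteq R'$ satisfies the first condition of Definition 1 if and only if $A_Z\cap \mathrm{Ch}_{\mathcal G}(X)=\emptyset$. It satisfies the third if and only if $Z\cap\mathrm{De}(A_Z)=\emptyset$.*

We group the FD sets according to $A_Z$. The next definition describes the values that occur.

**Definition 2 (Regions).** The *implication graph* $\mathcal D$ has node set $Q$. For every edge $u\to v$ of $\mathcal H$ with $v\in Q$, it has the arc $(u,v)$. If $u\notin R'$, it also has the arc $(v,u)$. A subset of $Q$ is *closed* if no arc leaves it. Let

$$N=Q\cap\big(\mathrm{Ch}_{\mathcal G}(X)\cup\mathrm{An}(I)\big).$$

A *region* is a closed set $A$ with $Y\subseteq A$ and $A\cap N=\emptyset$. Its *interval* is $\mathcal Z(A)=\{Z: F(A)\subseteq Z\subseteq M(A)\}$, where

$$F(A)=I\cup\partial A,\qquad M(A)=R'\setminus\mathrm{De}(A).$$

**Example 1.** Consider the diagram with edges

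$$x\to v_1,\quad v_1\to v_2\to y,\quad v_1\to v_3\to y,\quad v_2\to v_4,\quad v_2\leftrightarrow v_3,\quad x\leftrightarrow y.$$

Let $u$ and $u'$ be the latent nodes of the two bidirected edges, in this order. Take $I=\emptyset$ and $R=\{v_1,\dots,v_4\}$, so that $R'=R$. There are two regions.

- The region $\{y,u'\}$ has the four sets between $\{v_2,v_3\}$ and $R$ as its interval.
- The region $\{y,u',v_2,v_3,u\}$ has only the set $\{v_1\}$ in its interval.

These five sets are exactly the FD sets. The same holds in general.

**Theorem 1 (Interval decomposition).** *The intervals $\mathcal Z(A)$, taken over all regions $A$, are nonempty and partition the family of FD sets. An FD set $Z$ lies in the interval of $A_Z$.*

## 4 Enumerating Front-door Adjustment Sets with Output-linear Delay

Algorithm 1 visits every region and writes its interval. The four steps below define its terms and operations. The current region $A$ and the stack $S$ are global, and each call has its own stack $T$.

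```
Algorithm 1: StreamFDSets(G, X, Y, I, R)
   compute R', the implication graph, A0 and the blocks
   if I is not a subset of R', or A0 meets N: stop
   A ← A0;  S ← stack of all available blocks
   Visit()

function Visit()
1  determine W(A) and classify A as light or heavy
2  T ← empty stack
3  if A is light: write all members of the interval of A
4  while S is not empty:
5      if A is heavy: write the next s members of the interval of A
6      move the top block C of S to T
7      Add(C);  Visit();  Undo(C)
8  if A is heavy: write the remaining members of the interval of A
9  move the blocks of T back to S, top first
```

### Step 1: Forming blocks

Let $A_0$ be the set of nodes reachable from $Y$ in $\mathcal D$. Every region contains $A_0$, so there is no FD set if $A_0$ meets $N$. Otherwise $A_0$ is the smallest region, and we assume this case from now on.

Let $B$ be the set of nodes from which $N$ is reachable in $\mathcal D$. A *block* is a strongly connected component of $\mathcal D$ outside $A_0\cup B$.

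**Lemma 2.**

*(a) The regions are exactly the closed sets that are unions of $A_0$ and some blocks. An arc leaving a block ends in $A_0$ or in another block.*

*(b) Every block contains a node of $R'$.*

*(c) The tails of the arcs entering a block $C$ are exactly the nodes of $\partial C$.*

*(d) If $C$ is a block outside a region $A$, and $A\cup C$ is a region, then $\partial C\subseteq M(A\cup C)$.*

Parts (b) and (d) let us charge work on blocks to variables that appear in the output.

### Step 2: Traversing the regions

We use the familiar backtracking over the ideals of a partial order (see, e.g., [12]). A block $C$ outside $A$ is *available* if $A\cup C$ is a region. We keep a doubly linked list of the blocks outside $A$, a membership flag for each block, and the counters

$$d(C)=\sum_{\text{blocks }C'\not\subseteq A}|C\cap\partial C'|,\qquad e(u)=\mathbf 1[u\in\partial A_0]+\#\{\text{blocks }C\subseteq A: u\in\partial C\}.$$

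By Lemma 2(a,c), a block $C$ outside $A$ is available exactly when $d(C)=0$. A node $u\notin A$ lies in $\partial A$ exactly when $e(u)>0$.

The operation $\mathrm{Add}(C)$ flags and unlinks $C$, and then scans $\partial C$. For each $u\in\partial C$ it increments $e(u)$. If $u$ lies in a block $C'$, it also decrements $d(C')$ and pushes $C'$ onto $S$ when this counter reaches zero. The operation $\mathrm{Undo}(C)$ reverses these changes. Both take $O(1+|\partial C|)$ time.

**Lemma 3 (Correctness of the traversal).** *Visit is called exactly once for each region. At no time does a block occur twice in the stacks $S$ and $T$, counting all active calls together.*

### Step 3: Writing the intervals

The counters describe the part of an interval that lies in $Q$. It remains to track

$$W(A)=M(A)\setminus(Q\cup I),$$

the optional variables outside $Q$. Adding a block removes its descendants from $W(A)$. Finding them may require a search through many nodes that appear in no output.

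We use the fact that $\mathcal Z(A)$ has at least $2^{|W(A)|}$ members. Set $\lambda=2\lceil\log_2 s\rceil$. A region is *light* if $|W(A)|\le\lambda$, and *heavy* otherwise.

For a light region, $W(A)$ can be stored as a bit mask and updated in constant time. A heavy region has more than $s^2$ members in its interval, enough to pay for a full graph search before each recursive call. Line 5 releases these members in portions, so that every search happens next to the output that pays for it.

A *batch* is the sequence of sets written by one execution of line 3, 5 or 8.

**Lemma 4.** *With $O(s)$ preprocessing and space, Visit can be implemented so that the following hold.*

*(a) Line 1 takes $O(1)$ time if the calling region is light, and $O(s)$ time otherwise.*

*(b) A batch consists of a setup, followed by $O(|Z|+1)$ steps for each set $Z$ written. The setup takes $O(1+|M(A)|)$ time if $A$ is light, and $O(s)$ time if $A$ is heavy.*

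*(c) Every member of $\mathcal Z(A)$ is written exactly once. Every batch of a heavy region has at least $s$ members.*

**Example 2.** In Example 1 we have $A_0=\{y,u'\}$ and $B=\{v_1\}$. The only block is $C=\{v_2,v_3,u\}$, with $\partial C=\{v_1\}$. The first call has $W(A_0)=\{v_4\}$ and writes four sets. Adding $C$ makes $v_1$ mandatory, and one mask operation removes $v_4$. The second call writes $\{v_1\}$.

### Step 4: Smoothing the output

The algorithm described so far can still pause, for instance while returning from a deep recursion. However, no part of its run falls more than $s$ symbols behind a constant rate.

**Lemma 5.** *There is a constant integer $\kappa\ge1$ such that any $t$ consecutive steps of Algorithm 1 write at least $t/\kappa-s$ symbols.*

Following Uno's output-queue idea [13], we pass the symbols through a queue of capacity $s+1$. This gives our main result.

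**Theorem 2 (Optimal listing).** *Given a causal diagram with $n$ nodes and $m$ edges and sets $X,Y,I,R$, StreamFDSets with its output queue lists every FD set exactly once, and nothing else. It is deterministic and uses $O(n+m)$ words of space. After $O(n+m)$ preprocessing, it produces each set $Z$ in worst-case time $O(|Z|+1)$ and halts in constant time after the last set. In particular, its total time is*

$$O\Big(n+m+\sum_{Z\text{ an FD set}}(|Z|+1)\Big).$$

## 5 Finding a Minimum-cost Front-door Adjustment Set

Suppose each $u\in R$ has a cost $w(u)\ge0$, and the cost of a set is the sum over its elements. The set $F(A)$ is a cheapest member of $\mathcal Z(A)$. By Theorem 1, it therefore suffices to minimize $w(\partial A\setminus I)$ over the regions. We adapt Picard's reduction of closure problems to minimum cuts [10].

The network has a source $\sigma$, a sink $\tau$, the nodes of $Q$, and a copy $u^*$ of each $u\in(Q\cap R')\setminus I$. Each copy has an arc $(u^*,u)$ of capacity $w(u)$. The following arcs have infinite capacity:

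- all arcs of $\mathcal D$;
- $(\sigma,y)$ for $y\in Y$, and $(v,\tau)$ for $v\in N$;
- $(v,u^*)$ for every edge $u\to v$ of $\mathcal H$ such that $v\in Q$ and $u$ has a copy.

**Theorem 3 (Minimum cost).** *Suppose an FD set exists. If $K$ is the source side of a minimum cut in this network of size $O(n+m)$, then $F(K\cap Q)$ is an FD set of minimum cost. Consequently:*

*(a) an FD set of minimum size $k$ can be found in $O((k+1)(n+m))$ time;*

*(b) for polynomially bounded integer costs, a cheapest FD set can be found in $(n+m)^{1+o(1)}$ time;*

*(c) the FD sets can be listed in order of nondecreasing cost, with $O(n)$ minimum cuts and priority-queue operations per set.*

## 6 Comparing with Other Adjustment Criteria

We now ask whether Theorem 2 extends to three related families of subsets of $R$.

- *BD sets* contain no descendant of $X$ and block every path from $X$ to $Y$ that begins with an edge into $X$ [9].
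- *Generalized FD sets* satisfy the second condition of Definition 1 and separate $X$ and $Y$ in $\mathcal G_{\overline X}$ [5, 15, 17].
- *Identifying sets* make (1) valid in every model of the diagram with a positive observational density [5].

The *$k$-Cycle hypothesis* [3, 11] states that for every $\delta>0$ there is a $k$ such that cycles of length $k$ cannot be detected in directed graphs with $\mu$ edges in $O(\mu^{2-\delta})$ time.

**Theorem 4 (Reduction from cycle detection).** *Let $0<\varepsilon\le1/2$. Suppose that one of these three families can be listed, for all diagrams and all $R$, with $O((n+m)^{1+\varepsilon})$ preprocessing and $O((n+m)^{1-\varepsilon}(|Z|+1))$ delay. Then, for every fixed $k\ge3$, directed $k$-cycles can be detected in $O(\mu^{2-\varepsilon/4}\log\mu)$ time, and the $k$-Cycle hypothesis is false.*

The reduction uses one treatment and one outcome, and all its valid sets have size $O(\log\mu)$. Under the hypothesis, Pearl's FD sets are thus strictly easier to list than BD sets.

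## 7 Discussion and Conclusions

Theorem 2 is optimal in the sense that its running time is proportional to the time needed to read the diagram and write the sets. Writing only the differences between consecutive sets would not give constant delay. To see this, start with $x\to v\to y$ and $x\leftrightarrow y$. Add $t$ groups of $k$ further parents of $y$, and join each group by a path of bidirected edges. The FD sets consist of $v$ and any union of groups, so any two of these $2^t$ sets differ in at least $k$ variables.

Our results have some limitations. Theorems 1–3 are unconditional, but Theorem 4 gives a lower bound only under its hypothesis, and other fine-grained hypotheses have recently been refuted [1]. The reduction also relies on excluding nodes through $R$. The ranked listing in Theorem 3(c) may need exponential space. Finally, we assume a fully specified diagram, whereas [17] treats equivalence classes for the generalized criterion.

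For a given diagram and Pearl's criterion, the problem posed in [6] is now settled up to constant factors. After linear preprocessing, each FD set takes only as long to produce as it takes to write down.

## A Appendix

### Proof of Lemma 1

*First condition.* Suppose a directed path from $X$ to $Y$ avoids $Z$. Its part after the last node of $X$ is a path in $\mathcal H-Z$ from a child of $X$ to $Y$. Conversely, any such path extends to a directed path from $X$ to $Y$ that avoids $Z$.

*Third condition.* Suppose $Z$ meets $\mathrm{De}(A_Z)$. Take a shortest directed path in $\mathcal H$ from $A_Z$ to $Z$, say from $a$ to $z$. It has positive length, and its inner nodes lie in neither set. Take also a directed path from $a$ to $Y$ in $\mathcal H-Z$. All its nodes lie in $A_Z$, so the two paths share only $a$. Their union is a path from $z$ to $Y$ with no collider, no node of $X$, and no edge out of $Z$. It is open given $X$ in $\mathcal G_{\underline Z}$, so the third condition fails.

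Conversely, let $\pi$ be a path in $\mathcal G_{\underline Z}$ from $z\in Z$ to $y\in Y$ that is open given $X$. Its first edge points into $z$. Let $z\leftarrow\cdots\leftarrow a$ be its longest initial segment of backward edges. This segment avoids $X$, because its nodes are endpoints or non-colliders of $\pi$. Hence $z\in\mathrm{De}(a)$.

Suppose $\pi$ has a collider. The first one is a descendant of $a$ and an ancestor of $X$ in $\mathcal G$. So $a$ has a directed path to $X$, and a shortest such path lies in $\mathcal G_{\underline X}$. Then $a$ is a common ancestor of $z$ and $X$ in $\mathcal G_{\underline X}$, contradicting $z\in R'$.

Thus the rest of $\pi$ is a directed path from $a$ to $y$, possibly of length zero. It avoids $X$ because $\pi$ is open. It avoids $Z$ because no edge of $\mathcal G_{\underline Z}$ leaves $Z$. Therefore $a\in A_Z$ and $z\in\mathrm{De}(A_Z)$. ∎

### Proof of Theorem 1

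Let $Z$ be an FD set and put $A=A_Z$. Clearly $Y\subseteq A\subseteq Q$. A parent of $A$ that is not in $Z$ belongs to $A$, so $F(A)\subseteq Z$. Lemma 1 gives $Z\subseteq M(A)$ and $A\cap\mathrm{Ch}_{\mathcal G}(X)=\emptyset$. Since $I\subseteq Z$ avoids $\mathrm{De}(A)$, we also have $A\cap\mathrm{An}(I)=\emptyset$.

To see that $A$ is closed, consider an edge $u\to v$ of $\mathcal H$ with $v\in Q$.

- If $u\in A$, a directed path from $v$ to $Y$ in $\mathcal H$ lies in $\mathrm{De}(A)$. It therefore avoids $Z$, and $v\in A$.
- If $v\in A$ and $u\notin R'$, then $u\notin Z$, and so $u\in A$.

Hence $A$ is a region and $Z\in\mathcal Z(A)$.

Now let $A$ be any region. A directed path of $\mathcal H$ that ends in $Q$ lies entirely in $Q$. If it starts in $A$, it stays in $A$ because $A$ is closed. Thus

$$\mathrm{De}(A)\cap Q=A. \tag{2}$$

The reverse arcs of $\mathcal D$ force $\partial A\subseteq R'$. As $\partial A\subseteq Q\setminus A$, equation (2) gives $\partial A\subseteq M(A)$. Also $I\subseteq M(A)$, because $I\subseteq R'$ and $A\cap\mathrm{An}(I)=\emptyset$. So $\mathcal Z(A)$ is nonempty.

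Let $Z\in\mathcal Z(A)$. Every node of $A$ has a directed path to $Y$ within $A$, and $Z\cap A=\emptyset$. Hence $A\subseteq A_Z$. A directed path in $\mathcal H$ from outside $A$ to $Y$ must pass through $\partial A\subseteq Z$. Hence $A_Z=A$. We have $I\subseteq Z\subseteq R'$, so Lemma 1 shows that $Z$ is an FD set. Since $Z$ determines $A$, the intervals are disjoint. ∎

### Proof of Lemma 2

(a) The sets $A_0$ and $B$ are unions of strongly connected components. They are disjoint because $A_0\cap N=\emptyset$. A region contains $A_0$, avoids $B$, and is a union of components. Conversely, a closed union of $A_0$ and blocks contains $Y$ and avoids $N\subseteq B$. Finally, an arc with its head in $B$ has its tail in $B$.

(b) Let $u$ be the last node of a block $C$ in a topological order of $\mathcal H$. Since $u\in Q\setminus Y$, it has a child $v\in Q$, and $v\notin C$ by the choice of $u$. If $u\notin R'$, both $(u,v)$ and $(v,u)$ would be arcs, which would put $v$ in $C$. So $u\in R'$.

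(c) Every reverse arc lies on a cycle of length two. An arc between different components is therefore an edge of $\mathcal H$. Conversely, every edge of $\mathcal H$ into $C$ is an arc.

(d) Since $A$ is closed, part (c) gives $\partial C\cap A=\emptyset$. Thus $\partial C\subseteq\partial(A\cup C)$, which is contained in $M(A\cup C)$ by Theorem 1. ∎

### Proof of Lemma 3

Add maintains the counters as defined. If $C$ is available, then $\partial C\cap A=\emptyset$, so $\mathrm{Add}(C)$ decrements counters only for blocks outside $A\cup C$. It therefore pushes exactly the newly available blocks.

We prove the following claim by induction on the number of blocks outside $A$.

*Suppose Visit is called at a region $A$, with $S$ holding distinct available blocks. Let $\mathcal E$ be the set of the other available blocks. Then this call and its descendants visit exactly the regions $A'\supseteq A$ that contain no block of $\mathcal E$, once each. On return, the global data of Step 2 are restored.*

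Let $C_1,\dots,C_r$ be the blocks of $S$ from the top. The $i$th recursive call is made at $A\cup C_i$. At that time $S$ holds $C_{i+1},\dots,C_r$ and the newly available blocks. The available blocks missing from $S$ are thus $\mathcal E\cup\{C_1,\dots,C_{i-1}\}$. By induction, this call visits the regions that contain $A\cup C_i$ and none of those blocks.

Let $A'\supsetneq A$ be a region containing no block of $\mathcal E$. The components of $\mathcal D$ form an acyclic graph, so some block in $A'\setminus A$ has no arc to another such block. Since $A'$ is closed, this block is available, and hence it is some $C_i$. The region $A'$ is visited under the least $i$ with $C_i\subseteq A'$, and under no other. Undo and line 9 restore the data. This proves the claim.

The first call has $A=A_0$ and $\mathcal E=\emptyset$, which gives the first assertion.

A block $C$ moved to the stack $T$ of a call has $d(C)=0$ throughout that call. Add pushes a block only when its counter falls from one to zero. So $C$ does not return to $S$ before line 9 of that call, which gives the second assertion. ∎

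### Proof of Lemma 4

Graph searches and a computation of strongly connected components give $R'$, $\mathcal D$, $A_0$, $B$ and the blocks in $O(s)$ time. One scan of the edges into each block gives the lists $\partial C$ without repetitions, and $\sum_C|\partial C|\le s$. In the same time we initialize the counters and store the lists $R'\cap B$, $I\setminus Q$ and $R'\cap C$ for all blocks $C$.

We also tabulate the lowest set bit of each positive integer below $2^{\lambda/2}<2s$. This takes $O(s)$ time, since the entry for an even $j$ is one more than the entry for $j/2$. Treating its two halves separately, we can then list the set bits of a $\lambda$-bit mask in constant time per bit.

(a) In the first call, and whenever the caller is heavy, compute $W(A)$ by a graph search. If $A$ is light, number the elements of $W(A)$ as $w_1,\dots,w_r$, where $r\le\lambda$. For every node $v$ of $\mathcal H$, compute the mask

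$$\rho(v)=\{i:w_i\in\mathrm{De}(v)\}.$$

In reverse topological order this takes one bitwise OR per edge. Then compute $\rho(C)=\bigcup_{v\in C}\rho(v)$ for every block. The total time is $O(s)$.

We have $W(A\cup C)=W(A)\setminus\mathrm{De}(C)$. All calls below a light call are therefore light, and each obtains its mask from its caller's mask by deleting $\rho(C)$. This takes constant time. The table $\rho$ is rebuilt only when no other light call is active, so one table suffices.

(b) The setup builds arrays for $F(A)$ and $M(A)\setminus F(A)$ in shared working space. If $A$ is heavy, it uses graph searches and lists the nodes in a fixed order. All batches of $A$ then see the same arrays.

If $A$ is light, it uses the following disjoint union, which follows from (2):

$$M(A)=(R'\cap B)\ \cup\bigcup_{\text{blocks }C\not\subseteq A}(R'\cap C)\ \cup\ (I\setminus Q)\ \cup\ W(A).$$

Every block in the linked list contributes a node, by Lemma 2(b). So $M(A)$ is listed in $O(1+|M(A)|)$ time. A node $u\in M(A)$ belongs to $F(A)$ exactly when $u\in I$ or $e(u)>0$.

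Let $M(A)\setminus F(A)=\{v_0,\dots,v_{f-1}\}$. For $0\le j<2^f$, member number $j$ of the interval consists of $F(A)$ and those $v_i$ for which bit $i$ of $j$ is one. We store the positions of these bits in a stack, with the lowest on top. Writing the current member $Z$ takes $O(|Z|+1)$ time.

To advance, pop the maximal run $0,1,\dots,i-1$ from the top and push $i$. The interval is exhausted if $i=f$. This also takes $O(|Z|+1)$ time. A light batch starts at $j=0$. A heavy batch starts at $s$ times the number of earlier batches of the call. This index is at most $s^2$ and is decoded during the setup.

(c) The batches of a call run through consecutive indices. If $A$ is heavy, then $f\ge|W(A)|>\lambda$, because $F(A)\subseteq Q\cup I$. Its interval thus has at least $2s^2$ members. The loop has at most $s$ iterations, so line 5 always finds $s$ unwritten members, and at least $s^2$ remain for line 8.

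Finally, the recursion depth is $O(s)$, and each call stores $O(1)$ words besides $T$. By Lemma 3, all stacks together hold at most $s$ blocks. The space is therefore $O(s)$. ∎

### Proof of Lemma 5

Fix a segment of the run that writes $g$ symbols. It suffices to show that it has $O(g+s)$ steps. We count three kinds of steps.

*Writing steps.* These write a set and advance to the next member of its interval. By Lemma 4(b), a set $Z$ accounts for $O(|Z|+1)$ consecutive steps. At most two sets are handled only partly within the segment. So the segment contains $O(g+s)$ writing steps.

*Preparatory steps.* The preprocessing and lines 1–3 of the first call contain $O(s)$ non-writing steps. The other preparatory steps are the non-writing steps of the following disjoint stretches of the run, which we call *chunks*.

1. A chunk runs from a successful loop test at a light region $A$ to the end of line 3 in the call for $A\cup C$. By Lemmas 2(d) and 4, it has $O(1+|M(A\cup C)|)$ non-writing steps. One of the sets it writes is $M(A\cup C)$.
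2. A chunk runs from a successful loop test at a heavy region to the end of line 3 in the resulting recursive call. It has $O(s)$ non-writing steps and writes at least $s$ sets in line 5.
3. An execution of line 8 at a heavy region is a chunk. It has $O(s)$ non-writing steps and writes at least $s$ sets.

In each case the number of non-writing steps is $O(s)$, and is at most a constant times the number of symbols that the chunk writes. At most two chunks lie only partly within the segment. So the segment contains $O(g+s)$ preparatory steps.

*Returning steps.* The remaining steps are failed loop tests, the test in line 8 at light regions, line 9, returns from calls, and Undo.

When line 6 moves a block $C$ to $T$, give it $|\partial C|+2$ tokens. One token pays for moving it back in line 9. The others pay for $\mathrm{Undo}(C)$ and for the constant overhead of ending the recursive call. Apart from $O(1)$ steps that end the first call, all returning steps are paid for at a constant number of steps per token.

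Only blocks in the stacks $T$ hold tokens. By Lemma 3, at most $\sum_C(|\partial C|+2)=O(s)$ tokens exist when the segment starts. New tokens are created only in chunks. The number created in a chunk is $O(s)$, and is at most a constant times the number of symbols it writes, by the same case analysis as above. So $O(g+s)$ tokens are created within the segment, and it contains $O(g+s)$ returning steps. ∎

### Proof of Theorem 2

If Algorithm 1 stops at its initial test, there is no FD set. Otherwise, Theorem 1 and Lemmas 3 and 4(c) show that it writes exactly the FD sets, once each.

We simulate it and place its symbols, at most one per step, in a first-in first-out queue of capacity $s+1$. As preprocessing, we run the simulation until the queue is full or the simulation halts. By Lemma 5, this takes at most $\kappa(2s+1)$ simulated steps.

We then proceed in rounds. Each round outputs one symbol from the queue and simulates $\kappa$ further steps, stopping early if the queue becomes full or the simulation halts. Once the simulation has halted, we empty the queue and stop.

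We claim that the queue is nonempty at the start of every round while the simulation is running. Suppose $j\ge0$ rounds have passed since the latest time a round started with a full queue. None of these $j$ rounds stopped early, so they simulated $\kappa j$ consecutive steps. By Lemma 5, they added at least $j-s$ symbols. The queue therefore holds at least

$$(s+1)-j+(j-s)=1$$

symbol, as claimed.

Hence a symbol is output every $O(1)$ steps until the list ends, and termination follows in constant time. A set $Z$ consists of $|Z|+1$ symbols, which gives the delay and the total time. The queue adds $O(s)$ words to the space bound of Lemma 4, and $s=O(n+m)$. ∎

### Proof of Theorem 3

Let $K$ be the source side of a cut of finite capacity. No infinite arc leaves $K$, so $A=K\cap Q$ is closed, contains $Y$, and avoids $N$. Thus $A$ is a region. Every $u\in\partial A\setminus I$ lies in $Q\cap R'$ and has a child in $A$. Hence $u^*\in K$ and $u\notin K$. The capacity of the cut is therefore at least $w(\partial A\setminus I)$.

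Conversely, for a region $A$, take

$$K=\{\sigma\}\cup A\cup\{u^*: u\text{ has a copy and a child in }A\}.$$

No infinite arc leaves this set. The finite arcs leaving it are the arcs $(u^*,u)$ with $u\in\partial A\setminus I$. So a minimum cut yields a region that minimizes $w(F(A))=w(I)+w(\partial A\setminus I)$. By Theorem 1, $F(A)$ is a cheapest FD set.

(a) With unit costs the maximum flow has value at most $k$. At most $k$ augmenting paths and one final search suffice, each taking $O(s)$ time.

(b) Replace the infinite capacities by $1+w(R)$. By [4], a maximum flow in a network of size $O(s)$ with polynomially bounded integer capacities can be computed deterministically in $s^{1+o(1)}$ time.

(c) We use Lawler's method [8]. Keep a priority queue of disjoint nonempty subproblems, each given by constraints $I_1\subseteq Z\subseteq R_1$ and keyed by the cost of its cheapest FD set. Extract the cheapest subproblem and output its set $Z$.

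Let $R_1\setminus I_1=\{v_1,\dots,v_r\}$. Partition the other sets of the subproblem according to the first $v_i$ on which they differ from $Z$. Each of these $r\le n$ classes is given by constraints of the same form. Test each class for emptiness as in Step 1, solve the nonempty ones by a minimum cut, and insert them into the queue. ∎

### Proof of Theorem 4

*From cycles to reachability.* This first step is the standard color-coding reduction (see, e.g., [11]). Delete isolated nodes, so that the given graph has $O(\mu)$ nodes. For fixed $k$, one can construct in $O(\mu\log\mu)$ time a family of $O(\log\mu)$ colorings with colors $0,\dots,k-1$ such that any $k$ nodes receive distinct colors in one of them [2]. We try each coloring under all $k!$ permutations of the colors.

In each trial, keep only the edges from a color $h$ to the color $h+1 \bmod k$. Split every node $v$ of color $0$ into a source $\alpha_v$ with its outgoing edges and a sink $\beta_v$ with its incoming edges. This gives a DAG $\mathcal J$. The given graph has a $k$-cycle if and only if, in some trial, some $\alpha_v$ reaches $\beta_v$.

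Put $\ell=\lceil\frac{5\varepsilon}{4}\log_2\mu\rceil$. Divide the pairs $(\alpha_v,\beta_v)$ into $O(\mu^{1-5\varepsilon/4})$ groups of $2^\ell$ pairs, repeating pairs if necessary. Fix a group, and write its pairs as $(\alpha_i,\beta_i)$ with $i\in\{0,1\}^\ell$. We decide all of them with one run of the listing algorithm.

*The diagram.* Add nodes $x$ and $y$ to $\mathcal J$. For $h=1,\dots,\ell$, add three nodes and the edges

$$x\to a_h^0\leftarrow u_h\to a_h^1\leftarrow y. \tag{3}$$

For each $i$, let $K_i=\{a_h^{i_h}:1\le h\le\ell\}$. Add a node $p_i$ with parents $K_i\cup\{x,\alpha_i\}$, and a node $q_i$ with parents $K_i\cup\{y,\beta_i\}$. Let $R$ consist of all nodes $a_h^0,a_h^1,p_i,q_i$, and put $Z_i=K_i\cup\{p_i,q_i\}$.

The diagram has size $O(\mu+\ell2^\ell)=O(\mu)$. In the rest of the proof, ancestors are taken in this diagram, and a *separator* is a subset of $R$ that separates $x$ and $y$.

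*Claim 1. There are at most $4\cdot3^\ell$ separators, each of size at most $\ell+2$.*

The nodes $a_h^0$ and $a_h^1$ cannot both be ancestors of a separator, since the path (3) would be open. So at most $3^\ell$ separators contain no $p_i$ or $q_i$, and these have size at most $\ell$. For the same reason, a separator containing $p_i$ or $q_i$ is a subset of $Z_i$.

A separator containing $p_i$ contains every $a_h^1\in K_i$, since otherwise $x\to p_i\leftarrow a_h^1\leftarrow y$ is open. Symmetrically, one containing $q_i$ contains every $a_h^0\in K_i$. The number of separators containing some $p_i$ but not $q_i$ is therefore at most

$$\sum_{i}2^{\#\{h\,:\,i_h=0\}}=3^\ell.$$

The same bound holds with $p_i$ and $q_i$ exchanged. A separator containing both equals $Z_i$, which adds at most $2^\ell$ sets. This proves the claim.

*Claim 2. The set $Z_i$ is a separator if and only if $\alpha_i$ does not reach $\beta_i$ in $\mathcal J$.*

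If $\alpha_i$ reaches $\beta_i$, then $x\to p_i\leftarrow\alpha_i\to\cdots\to\beta_i\to q_i\leftarrow y$ is open given $Z_i$.

Otherwise, color the ancestors of $\{x,y\}\cup Z_i$ that lie outside $Z_i$ as follows.

- Red: $x$, $\alpha_i$, and the nodes $u_h$ with $i_h=0$.
- Blue: $y$, the ancestors of $\beta_i$ in $\mathcal J$, and the nodes $u_h$ with $i_h=1$.

Each of these ancestors receives exactly one color, because $\alpha_i$ has no parents and does not reach $\beta_i$. For every ancestor $v$ of $\{x,y\}\cup Z_i$, the colored nodes among $v$ and its parents have the same color. Hence the moral graph of this ancestral set has no edge between a red and a blue node. Deleting $Z_i$ from it disconnects $x$ from $y$, which is equivalent to separation [7]. This proves the claim.

*The three families.* Take $x$ as the treatment and $y$ as the outcome. Since $x$ has no incoming edge, the second condition of Definition 1 always holds, and $\mathcal G_{\overline X}=\mathcal G$. The generalized FD sets are thus exactly the separators.

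Every generalized FD set is identifying, and every identifying set separates $X$ and $Y$ in $\mathcal G_{\overline X}$ [5, Theorem 3.5, Theorem 4.10 and the discussion after it]. So the identifying sets are also exactly the separators.

For BD sets, add a new treatment $x'$ and a new outcome $y'$, with edges $x\to x'\to y'\leftarrow y$. No node of $R$ is a descendant of $x'$. The BD paths have the form $x'\leftarrow x\cdots y\to y'$, where $x$ and $y$ are non-colliders outside $R$. Again the valid sets are exactly the separators.

*Running time.* By Claim 2, the list of separators decides all pairs of the group. Since $\frac54\log_2 3<1.99$, we have $3^\ell=O(\mu^{1.99\varepsilon})$. By Claim 1, the list is produced in time

$$O\big(\mu^{1+\varepsilon}+3^\ell\,\ell\,\mu^{1-\varepsilon}\big)=O(\mu^{1+\varepsilon}).$$

There are $O(\mu^{1-5\varepsilon/4})$ groups in each of $O(\log\mu)$ trials. The total time is $O(\mu^{2-\varepsilon/4}\log\mu)$, and the exponent does not depend on $k$. ∎
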